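# Termination of the Collaborative Safety Algorithm with Multiple Obstacles Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative safety algorithm of Butler, Leung, and Paré, agents in a formation exchange requests in order to satisfy coupled control barrier function conditions. Its authors give a bound on the number of rounds in a special case with one obstacle per agent, and conjecture that node degrees govern the general case. We study the algorithm as printed, with synchronized rounds, exact arithmetic, and surpluses passed to neighbors along with deficits. If each of $n$ agents has one obstacle and no request is refused, the algorithm stops within $n+1$ rounds or never stops, and this bound is sharp. If a single agent has a second obstacle, no computable bound exists. On a fixed star of planar double integrators, the algorithm simulates a universal Turing machine, although no request is refused and a fixed input is safe with a fixed margin. The same holds for two agents joined by one virtual spring, with the mass, spring, damping, and input limit of the original simulations and a fixed number of overlapping circular obstacles. In both families, only two obstacle radii vary.

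## I. Introduction

Control barrier functions turn safety requirements into linear inequalities on control inputs [3]. In a formation, each inequality also involves the inputs of neighboring agents, so the agents must agree on a safe action before applying it. The number of communication rounds needed for this agreement determines whether a method can run in real time.

Butler and Paré [2] introduced a negotiation for this purpose and studied its asymptotic convergence with one safety condition per agent. Butler, Leung, and Paré [1] extended it to several obstacles by a max-min rule for computing each agent's capability. Their Theorem 2 bounds the number of rounds by the degree of the root, for a tree in which the initial requests come from the root's neighborhood and each agent there has one obstacle. They observed at most 13 rounds in a multi-obstacle simulation, and conjectured that the worst case remains a function of the degrees. Later work allocates coupled constraints by continuous-time optimization flows [4]–[6], which leaves this conjecture untouched. We know of no earlier lower bound for the algorithm of [1].

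We show that no function of the degrees, and no computable function of the entire instance, bounds the number of rounds. For the synchronized algorithm in exact arithmetic, our contributions are the following:

1. With one obstacle per agent, a run in which no request is refused stops within $n+1$ rounds or never stops (Theorem 1).
2. On a fixed star whose root has two obstacles and whose leaves have one each, it is undecidable whether such a run stops. Every other hypothesis of [1, Theorem 2] holds, and a stopping tolerance of $1/2$ does not change the conclusion (Theorem 2 and Corollary 1).
3. In the mass-spring model of [1], termination is undecidable for two agents and a fixed finite number of obstacles, so the conjecture fails at degree one (Theorem 3 and Corollary 2).

Universal planar piecewise affine maps are due to Moore [7] and to Koiran, Cosnard, and Garzon [8]. Related undecidability results concern mortality [9] and multi-agent influence systems [10]. We borrow the base-four encoding of stacks from [11] and the paraboloid lifting of Voronoi diagrams from [12]. The proof of Theorem 1 tracks which coordinates have reached their limit, as Varonka and Watanabe do for Bellman operators [13].

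Hempel, Goulart, and Lygeros [14] showed that parametric linear programs with auxiliary variables represent all continuous piecewise affine maps. That result does not apply directly here. An agent has no auxiliary variable, its objective is tied to the messages it sends, and the algorithm chooses its own starting point. In the mass-spring model, one obstacle position also fixes all the input coefficients of a safety condition. Our constructions give universal maps that respect these restrictions.

### A. Notation

Vector inequalities are entrywise, $[v]_k$ or $v_k$ is the $k$th entry of a vector $v$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and $F^k$ is the $k$th iterate of a map $F$. For a $2\times2$ matrix $W$, we write $\operatorname{adj}W=(\operatorname{tr}W)I-W$, so that $(\operatorname{adj}W)W=(\det W)I$.

## II. Preliminaries

### A. Safety Conditions

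We recall the model of [1]. Agent $i$ has neighbors $\mathcal N_i$ and dynamics $\dot p_i=v_i$, $\dot v_i=f_i-u_i$, where $f_i$ is the formation law and $u_i$ is the safety correction. Given input limits $\mathcal U_i$, the correction lies in $\mathcal U_i^s=\mathcal U_i\cap(f_i-\mathcal U_i)$.

For an obstacle with center $p_o$ and radius $r$, let $z=p_i-p_o$. Our constructions use the barrier gains $(\alpha^0,\alpha^1,\alpha^2)=(3,1,1)$, for which

$$h=\|z\|^2-r^2,\qquad \phi^1=2z^\top v_i+3h,\qquad \phi^2=2\|v_i\|^2+2z^\top(f_i-u_i+3v_i)+\phi^1 .$$

We call a state **admissible** if, for every agent and each of its obstacles, $r>0$, $h>0$, $\phi^1>0$, and $\phi^2>0$ for some $u_i\in\mathcal U_i^s$. Such a state lies in all three constraint sets of [1].

The algorithm does not use the input-rate term of [1, (24)], and we set that term to zero. The collaborative safety conditions are then

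$$\Phi_i=\sum_{j\in\mathcal N_i}A_{ij}u_j+B_iu_i+q_i\ \ge\ \mathbf 0, \tag{1}$$

with one row per obstacle. Expanding $\dot\phi^2+\phi^2$ gives the rows

$$\begin{aligned}
A_{ij}&:\ -2z^\top\,\partial f_i/\partial v_j,\\
B_i&:\ -6v_i^\top-2z^\top(5I+\partial f_i/\partial v_i),\\
q_i&:\ \phi^1+2z^\top\dot f_i+(6v_i+10z)^\top f_i+10\|v_i\|^2+12z^\top v_i,
\end{aligned}\tag{2}$$

where $\dot f_i$ is taken along the uncorrected dynamics.

An input has **margin** $\gamma$ if every entry of every $\Phi_i$ is at least $\gamma$. The conditions are **weakly non-interfering** if, for each $i$, the rows of the matrices $A_{ji}$, $j\in\mathcal N_i$, lie in a common open halfspace through the origin.

**Lemma 1.** *Let the $\mathcal U_i\subset\mathbb R^M$ be boxes centered at the origin. Any data (1) with at most $M$ rows per agent arise from an affine formation law at an admissible state with $\mathcal U_i^s=\mathcal U_i$. A sufficiently small change in one entry of $q_i$ is obtained by changing one radius.*

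*Proof.* Place the agents at distant points $\hat p_i$ with velocity $\mathbf 1$. Give the $k$th obstacle of each agent radius $1/2$, and let its offset $z$ be the $k$th unit vector. Set

$$f_i=K_i(p_i-\hat p_i)+\sum_{j\in\mathcal N_i\cup\{i\}}V_{ij}(v_j-\mathbf 1).$$

At this state $f_i=\mathbf 0$, $\dot f_i=K_i\mathbf 1$, and $h,\phi^1,\phi^2>0$ for $u_i=\mathbf 0$. By (2), the $k$th rows of $V_{ij}$, $V_{ii}$, and $K_i$ set the $k$th rows of $A_{ij}$, $B_i$, and $q_i$ arbitrarily. The radius enters (2) only through the term $-3r^2$ in $q_i$. ∎

### B. Stack Programs

Let $\mathcal K\subset[0,1/3]$ be the set of finite sums $\sum_{k\ge1}d_k4^{-k}$ with $d_k\in\{0,1\}$. Such a number represents a binary stack with top digit $d_1$.

**Definition 1.** A **program** has finitely many labels, including distinct labels *start* and *halt*. Each label other than *halt* carries one instruction:

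- *skip* or *push $d$*, with one successor label;
- *pop*, with one successor label for each value of the removed digit.

No label has *start* as a successor. A configuration is a label $\sigma$ and a pair $\xi\in\mathcal K^2$. Each instruction acts on the first stack and then exchanges the stacks. On input $\omega\in\mathcal K$, the program begins at $(\mathit{start},(\omega,0))$.

In other words, a transition $e$ from $\sigma$ to $\sigma'$ acts by

$$\xi\mapsto(\xi_2,g_e(\xi_1)),\qquad g_e(x)=\lambda_e(x-d_e/4+d_e').$$

Here $(\lambda_e,d_e,d'_e)$ equals $(1,0,0)$ for a skip, $(1/4,0,d)$ for a push, and $(4,d,0)$ for the branch of a pop that removes $d$. The top digit can be read with a uniform gap, since

$$0\le x-d_1/4\le 1/12<1/8\qquad\text{for all }x\in\mathcal K. \tag{3}$$

Skips give access to either stack, so programs are ordinary two-stack machines and simulate Turing machines. In particular, some fixed program has an undecidable halting problem.

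## III. Problem Formulation

We now describe Algorithms 1–3 of [1]. In each round of collaboration, agent $i$ maximizes $\min_k[B_iu]_k$ over its currently allowed inputs and computes its capability $\bar c_i=B_iu+q_i$. It subtracts the shares $\bar c_{ij}$ already assigned to its neighbors, which are initially zero, to obtain the balance $\delta_i$. It then sends $\delta_{ij}=w_{ij}\delta_i$ to neighbor $j$. The weights are fixed, positive, and sum to one, and our constructions use equal weights. As printed, the algorithm sends the balance whatever the signs of its entries.

Agent $i$ next intersects its input set with the constraints $A_{ji}u+\bar c_{ji}+\delta_{ji}\ge\mathbf 0$. If the intersection is nonempty, it becomes the new allowed set and the requests are added to the shares. Otherwise, the agent refuses part of a request by returning an adjustment. The pseudocode uses both $\mathcal U_i$ and $\mathcal U_i^s$ for the input set. We use $\mathcal U_i^s$, and the choice does not affect our constructions.

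**Assumption III.1.** Arithmetic is exact and rounds are synchronized, as in [1, Assumption VI.1]. The run **stops** in the first round in which $\delta_i\ge\mathbf 0$ for all $i$.

**Definition 2.** A run is **uncontested** if no adjustment is ever sent.

**Lemma 2.** *Set $\overline{\mathcal U}_i(0)=\mathcal U_i^s$ and $\bar c_i(0)=\mathbf 0$. As long as the sets below are nonempty, no adjustment is sent and round $\tau$ computes*

$$\begin{aligned}
u_i(\tau)&\in\operatorname*{arg\,max}_{u\in\overline{\mathcal U}_i(\tau-1)}\ \min_k[B_iu]_k,\\
\bar c_i(\tau)&=B_iu_i(\tau)+q_i,\qquad \delta_i(\tau)=\bar c_i(\tau)-\bar c_i(\tau-1),\\
\overline{\mathcal U}_i(\tau)&=\{u\in\mathcal U_i^s:\ A_{ji}u+w_{ji}\bar c_j(\tau)\ge\mathbf 0\ \ \forall j\in\mathcal N_i\}.
\end{aligned}\tag{4}$$

*Proof.* Suppose $\bar c_{ij}=w_{ij}\bar c_i(\tau-1)$ at the start of round $\tau$, which holds for $\tau=1$. Then $\delta_i$ is as stated and $\bar c_{ij}+\delta_{ij}=w_{ij}\bar c_i(\tau)$. The intersections formed are therefore those in (4). If they are nonempty, all adjustments vanish, the inner loop ends after one exchange, and the shares become $w_{ij}\bar c_i(\tau)$. ∎

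**Definition 3.** A **round bound** for a class of instances is a function $N$ of the instance such that every run in the class that stops does so by round $N$.

This is a weak requirement, since it ignores runs that never stop. Any bound of the kind conjectured in [1] would give a round bound for feasible instances that is constant on each fixed graph. Our objective is to determine when a computable round bound exists for uncontested runs.

## IV. One Obstacle per Agent

We begin with the case in which a linear bound holds on every graph.

**Theorem 1.** *Let Assumption III.1 hold, and let each of $n\ge2$ agents have one obstacle and a compact convex input set. An uncontested run that stops does so by round $n+1$. The bound is attained on a path.*

*Proof.* By (4), $\bar c(\tau+1)=\Psi(\bar c(\tau))$, where

$$\Psi_i(c)=q_i+\max\{B_iu:\ u\in\mathcal U_i^s,\ A_{ji}u+w_{ji}c_j\ge0\ \ \forall j\in\mathcal N_i\}.$$

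The domain of $\Psi$ is convex and closed under increasing $c$, and $\Psi$ is nondecreasing and concave there. Moreover, $\Psi(c)\le\bar c(1)$, with equality when all entries of $c$ are large. Hence $\bar c(\tau)$ is nonincreasing for $\tau\ge1$.

Suppose the run stops in round $\tau^*\ge2$. Then $c^*=\bar c(\tau^*-1)$ is a fixed point of $\Psi$. Choose $x(0)>\mathbf 0$ so large that $c^*+x(0)\ge\Psi(c^*+x(0))=\bar c(1)$, and iterate $\Gamma(x)=\Psi(c^*+x)-c^*$. The iterates $x(\tau)$ are nonnegative and nonincreasing, and they first vanish at $\tau^*-1$.

By concavity, $\Gamma(\lambda x)\ge\lambda\Gamma(x)$ for $\lambda\in(0,1]$. Suppose $x(\tau+1)$ has the same support as $x(\tau)\ne\mathbf 0$. Then $x(\tau+1)\ge\lambda x(\tau)$ for some such $\lambda$. Applying $\Gamma$ repeatedly preserves this inequality, so the iterates never vanish, a contradiction. The support therefore shrinks at every step until it is empty, which gives $\tau^*-1\le n$.

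For sharpness, take a path with $u_i\in[-1,1]$ and

$$\Phi_i=u_i-2w_{i,i+1}u_{i+1}\quad(i<n),\qquad \Phi_n=u_n+2^nu_{n-1}-2 .$$

The forward requests are $u_{i+1}\le u_i(\tau)/2$, and the backward requests never bind. Thus $u_i(\tau)=2^{1-\min(i,\tau)}$. We have $\delta_n(\tau)<0$ for $\tau\le n$, and the run stops in round $n+1$. ∎

**Remark.** A run that passes this bound need not be infeasible. Take a root $0$ and leaves $1,2$ with inputs in $[-1,1]$, and let

$$\Phi_0=u_0-2u_1-2u_2-1,\qquad \Phi_j=u_j-4u_0-2 .$$

All inputs start at $1$, and (4) gives $u_0(\tau+1)=(u_j(\tau)-2)/4$ and $u_j(\tau+1)=(u_0(\tau)-1)/4$. They decrease strictly forever, although $u=-\mathbf 1$ has margin $1$. This example meets the printed hypotheses of [1, Theorem 2], whose proof does not treat later requests made by the root. That theorem therefore needs an additional hypothesis, and we use Theorem 1 as the benchmark for what follows.

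## V. One Additional Obstacle

With two obstacles, the max-min rule can raise one entry of a capability while lowering the other, so the monotonicity used above is lost. In this section, we show that one agent with this freedom can carry out any computation.

### A. Selecting an Action Through Requests

The next lemma lets nearly parallel requests dictate both coordinates of an action.

**Lemma 3.** *Let $(\ell_P,\psi_P)$ be finitely many pairs of real numbers, and let $\theta>0$. Suppose an index $Q$ satisfies $\ell_P-\ell_Q\ge\theta|\psi_P-\psi_Q|$ for all $P$. Then $(\ell_Q,\psi_Q)$ is the unique maximizer of $y_1$ subject to*

$$y_1+\vartheta y_2\le\ell_P+\vartheta\psi_P\qquad\text{for all }P\text{ and }\vartheta=\pm\theta .$$

*Proof.* The hypothesis says that this point is feasible. The two inequalities for $Q$ give $y_1+\theta|y_2-\psi_Q|\le\ell_Q$. ∎

### B. A Universal Planar Map

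Write $S(y)=y_1+y_2$. For a small rational $\eta>0$ and a point $P\in\mathbb Q^2$, called a **site**, define the affine function

$$\ell_P(y)=S(y)/100+\eta\big(\|y-P\|^2-\|y\|^2\big).$$

Among finitely many sites, the one nearest to $y$ minimizes $\ell_P(y)$. Given an affine function $\psi_P$ for each site, let

$$F(y)=(\ell_P(y),\psi_P(y)),\qquad P\text{ the site nearest to }y .$$

Fix $y^A=(11,7)$, $y^B=(31,27)$, and $\mathcal R=[0,0.6]\times[-1,2]$.

**Lemma 4.** *For every program and every small rational $\eta>0$, there are finitely many sites, bounded as $\eta\to0$, and rational affine functions $\psi_P$ with the following properties. Only one $\psi_P$, a constant, depends on the input $\omega$. If the program runs for $T\le\infty$ instructions, then:*

1. *$F^k(y^A),F^k(y^B)\in\mathcal R$ for $k\ge1$. At all points of both orbits, the nearest site wins by a positive gap independent of $k$ and $\omega$.*
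2. *$S(F(y^B))=0$ and $F^k(y^B)=\mathbf 0$ for $k\ge2$.*
3. *$S(F^k(y^A))>1$ for $k\le3T+1$, and $F^k(y^A)=\mathbf 0$ for $k\ge3T+3$.*

*Proof.* Choose distinct rationals $\gamma_\sigma\in(1.8,1.9)$ for the labels and $\gamma_e\in(1.1,1.2)$ for the transitions. Put $P_\sigma=(0.015,\gamma_\sigma)$, except that $P_{\mathit{start}}=(0.18-170\eta,\gamma_{\mathit{start}})$. Encode a configuration by

$$\operatorname{code}(\sigma,\xi)=P_\sigma+\eta(\xi_2,\xi_1).$$

**Transitions.** For a transition $e$ from $\sigma$ to $\sigma'$, introduce the sites

$$P_e^0=P_\sigma+\eta\big(0,\tfrac{d_e}4\big),\quad P_e^1=\Big(\tfrac{S(P_\sigma)}{100},\gamma_e-\tfrac{S(P_\sigma)}{100}\Big),\quad P_e^2=\Big(\tfrac{\gamma_e}{100},1.5-\tfrac{\gamma_e}{100}\Big).$$

All these sites remain separated as $\eta\to0$, except for the two sites $P_e^0$ belonging to the same pop.

Define affine functions $y^0,\dots,y^3$ of $\xi\in\mathbb R^2$ as follows. Let $y^0=\operatorname{code}(\sigma,\xi)$ and $y^3=\operatorname{code}(\sigma',(\xi_2,g_e(\xi_1)))$, and require

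$$\begin{aligned}
[y^1]_1&=\ell_{P_e^0}(y^0),\\
[y^2]_1&=\ell_{P_e^1}(y^1)=\gamma_e/100+\eta\xi_2,\\
[y^3]_1&=\ell_{P_e^2}(y^2)=0.015+\eta g_e(\xi_1).
\end{aligned}$$

For small $\eta$, both partial derivatives of every $\ell_P$ are positive, so these equations determine $y^1$ and $y^2$. As functions of $\xi$, the three displayed quantities have gradients with signs $(+,+)$, $(0,+)$, and $(+,0)$. Consecutive gradients are independent, so $\xi\mapsto y^k$ is invertible for $k=0,1,2$. We may therefore define $\psi_{P_e^k}$ by

$$\psi_{P_e^k}(y^k(\xi))=[y^{k+1}(\xi)]_2 .$$

Uniformly for $\xi\in\mathcal K^2$, we have $y^k=P_e^k+O(\eta)$ for $k=0,1,2$. Together with (3), this shows that $P_e^k$ is the site nearest to $y^k$, with a uniform gap, whenever $e$ is the transition taken. Hence $F^3$ executes one instruction, and all points visited lie in $\mathcal R\cap\{S>1\}$.

**Starting and halting.** Add the site $y^A$ with $\psi\equiv\gamma_{\mathit{start}}+\eta\omega$. Then $F(y^A)$ encodes the initial configuration. Add also the sites $\mathbf 0$, $y^B$, and $P_{\mathit{halt}}$, each with $\psi_P=-\ell_P$. These four sites are separated from all the others.

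The map $F$ sends $y^B$ and every halting code to a point $(x,-x)$ with $0<x<0.6$. This point is within $0.85$ of the origin, while every other site has second coordinate greater than $1$. Its nearest site is therefore $\mathbf 0$. Since $\ell_{\mathbf 0}=S/100$, its image is the fixed point $\mathbf 0$. ∎

### C. Undecidability Result

We now build a star in which the root's capability follows $F$.

**Theorem 2.** *Let Assumption III.1 hold. For every program, there is a star of planar double integrators with an affine formation law and $\mathcal U_i=[-20,20]^2$, together with a computable family of admissible states indexed by the input $\omega$. The data (1) are rational, only two obstacle radii depend on $\omega$, and the following hold.*

1. *The root has two obstacles and each leaf has one. The conditions are weakly non-interfering. In the first round, the root sends zero and every leaf sends a deficit.*
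2. *An input independent of $\omega$ has margin $5$.*
3. *The run is uncontested, and every maximizer in (4) is unique.*
4. *If the program halts after $T$ instructions, the run stops in one of the rounds $6T+6$, $6T+7$, $6T+8$. Otherwise $T=\infty$ and the run never stops. In every round before $6T+6$, some balance has an entry below $-1/2$.*

*Proof.* **Construction.** Take the map of Lemma 4 and a small rational $\theta>0$. Create one leaf for each pair $j=(P,\vartheta)$, where $P$ is a site and $\vartheta=\pm\theta$. Let $J$ be the number of leaves. The root has the data

$$B_0=\frac14\begin{bmatrix}1&1\\2&0\end{bmatrix},\qquad q_0=-10\cdot\mathbf 1,\qquad A_{0j}=-I/J .$$

With $Y(u_0)=B_0u_0+q_0+y^A$, leaf $j$ has the condition

$$\Phi_j=100\Big[(\ell_P+\vartheta\psi_P)(u_j+y^A)-[Y(u_0)]_1-\vartheta[Y(u_0)]_2\Big].$$

Choose first $\eta$ and then $\theta$ so small that, entrywise and within $1/100$,

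$$B_j\approx(1,1),\qquad A_{j0}\approx(-25,-25),\qquad q_j\approx-82. \tag{5}$$

By the uniform gap in Lemma 4, we can also choose $\theta$, independently of $\omega$, so that Lemma 3 applies to the numbers $(\ell_P(y),\psi_P(y))$ at every orbit point $y$. Lemma 1 realizes these data. The input affects only the constants $q_j$ of the two leaves with $P=y^A$, and does so by $O(\theta)$.

Weak non-interference holds in the direction $-\mathbf 1$. The input $u_0=-10\cdot\mathbf 1$, $u_j=-20\cdot\mathbf 1$ gives $\Phi_0=(5,5)$ and $\Phi_j>370$. In the first round, every agent has the unique maximizer $20\cdot\mathbf 1$, so $\delta_0=\mathbf 0$ and $\delta_j<-41$. This proves claims 1 and 2.

**The run.** Let $y(0)=y^B$, $y(1)=y^A$, and $y(\tau+2)=F(y(\tau))$. We show by induction that

$$Y(u_0(\tau))=y(\tau),\qquad u_j(\tau)+y^A=y(\tau-1). \tag{6}$$

This holds for $\tau=1$. Given (6), the root requests $u_j\le y(\tau)-y^A$. The right-hand side lies in $\mathcal U_j$ and $B_j>\mathbf 0$, so it is the unique next action of each leaf.

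The leaves impose on $Y(u_0)$ the inequalities of Lemma 3 at the point $y(\tau-1)$. Subject to these, $[B_0u_0]_1$ is uniquely maximized where $Y(u_0)=y(\tau+1)$. For $Y(u_0)=y\in\mathcal R$, we have

$$u_0=(2y_2+6,\ 4y_1-2y_2-10)\in\mathcal U_0,\qquad B_0u_0=(y_1-1,\ y_2+3).$$

The first entry of $B_0u_0$ is the smaller one. Since $\min_k[B_0u]_k\le[B_0u]_1$ for every $u$, this action is also the unique max-min action. This proves (6) and claim 3.

**Stopping.** For $\tau\ge2$,

$$\delta_0(\tau)=y(\tau)-y(\tau-1),\qquad \delta_j(\tau)=B_j\big(y(\tau-1)-y(\tau-2)\big).$$

By Lemma 4, $S(y(\tau))=0$ for even $\tau\ge2$, and $S(y(\tau))>1$ for odd $\tau\le6T+3$.

For even $\tau\le6T+4$, it follows that $S(\delta_0)<-1$, so one entry of $\delta_0$ is below $-1/2$. For odd $\tau$ with $3\le\tau\le6T+5$, the vector multiplying $B_j$ has entry sum below $-1$ and 1-norm at most $20$. Then (5) gives $\delta_j<-0.8$.

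Finally, if $T<\infty$, then $y(\tau)=\mathbf 0$ for $\tau\ge6T+6$, and all balances vanish in round $6T+8$. ∎

By claim 1, the root's second obstacle is the only departure from the hypotheses of [1, Theorem 2].

**Corollary 1.** *On one fixed star as in Theorem 2, it is undecidable whether the run stops, and no computable round bound exists. On another, there are runs that stop only after at least $2^m$ rounds, although all data, actions, and messages are rationals with $O(m)$ bits.*

*Proof.* For the first claim, use a program with an undecidable halting problem. A computable round bound would let us decide halting by running (4) for that many rounds.

For the second, use a program that, given $m$ ones, counts to $2^m$ in binary and halts. Its stacks have $O(m)$ digits. Each action and message is obtained from a bounded number of stack values by one of finitely many rational affine functions. ∎

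Two natural modifications of the algorithm leave this corollary intact. By claim 4, it holds if the stopping test is relaxed to $\delta_i\ge-\frac12\mathbf 1$. It also holds if agents maximize $\min_k[B_iu+q_i]_k$, because the two entries of $q_0$ are equal.

## VI. Mass-Spring Formation Dynamics

Theorem 2 uses a formation law designed for the purpose. We now obtain undecidability with the formation law simulated in [1] and only two agents.

### A. Two Agents and One Spring

As in [1, Section VII], take mass $1/2$, stiffness $3$, rest length $3$, damping $1$, and $\mathcal U_i=[-20,20]^2$. With $\{i,j\}=\{1,2\}$ and $L=\|p_1-p_2\|$,

$$f_i=f_i^{\rm sp}-2v_i,\qquad f_i^{\rm sp}=-6(1-3/L)(p_i-p_j).$$

For this model, [1] computes a neighbor's effect as though its input acted on its position. We follow that convention, with a unit time window, which replaces $\partial f_i/\partial v_j$ in (2) by $H=\partial f_i/\partial p_j$.

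Place the spring along the first axis with $L=18/(6-\epsilon)$, where $\epsilon>0$ is small. Then $H=\operatorname{diag}(6,\epsilon)$ and $f_i^{\rm sp}=O(\epsilon)$. Write $\zeta_i=-v_i$. Substituting $\dot f_i=H(v_j-v_i)-2f_i$ into (2) shows that the row of $\Phi_i$ for an obstacle with offset $z$ is

$$q-6(z-\zeta_i)^\top u_i-2z^\top Hu_j, \tag{7}$$

where

$$q=\phi^1+2z^\top H(\zeta_i-\zeta_j)+6(z-\zeta_i)^\top f_i^{\rm sp}-2\|\zeta_i\|^2. \tag{8}$$

The two coordinates of $z$ determine all four input coefficients in (7). We therefore need a more rigid universal map than that of Lemma 4.

### B. A Restricted Universal Map

Given a finite set $\mathcal A$ of rational **addresses** and rational constants $m_a$, let

$$G(s,t)=\big(t+m_a,\ a^2/2-as\big),\qquad a\in\mathcal A\text{ the address nearest to }s .$$

The nearest address is the one that minimizes $a^2/2-as$. Fix a rational $t^B$, and let $X^A=(7,0)$, $X^B=(6,t^B)$, and $\mathcal R'=[-5,5]\times[-25,25]$.

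**Lemma 5.** *For every program, there are a set $\mathcal A\subset[-7,7]$ containing addresses of both signs and constants $m_a$, of which only $m_7$ depends on $\omega$, such that:*

1. *$G^k(X^A),G^k(X^B)\in\mathcal R'$ for $k\ge1$. At all points of both orbits, the nearest address wins by a positive gap independent of $k$ and $\omega$.*
2. *The orbit of $X^B$ reaches the fixed point $\mathbf 0$.*
3. *The orbit of $X^A$ reaches $\mathbf 0$ if and only if the program halts. If the program halts after $T$ instructions, this takes more than $5T$ steps.*

*Proof.* Add a label *aux* that skips to *halt*. Then arrange that at most two transitions enter each label. If more enter, redirect two of them through a new pair of consecutive skips, and repeat. This preserves the computation and does not shorten it.

For a small rational $\eta>0$, write

$$\langle a,b;x,y\rangle=(a+\eta x,\ -b^2/2+\eta y).$$

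If $a$ is the address nearest to $a+\eta x$ and $m_a=a'+b^2/2+\eta c$, then

$$G\langle a,b;x,y\rangle=\langle a',a;\,y+c,\,-ax\rangle. \tag{9}$$

The point $\langle a,b;x,y\rangle$ does not depend on the sign of $b$. This is what allows two transitions to enter the same label.

Encode $(\sigma,\xi)$ by $\langle\alpha_\sigma,\beta_\sigma;\xi_1,\xi_2\rangle$. Set $\alpha_{\mathit{halt}}=1/8$, $\beta_{\mathit{start}}=7$, and $\beta_{\mathit{aux}}=6$. All other $\alpha_\sigma,\beta_\sigma$, and one number $\gamma_e$ per transition, are rationals in $(1,1.1)$ to be chosen below.

**Transitions.** For $e$ from $\sigma$ to $\sigma'$, introduce the addresses

$$a_0=\alpha_\sigma+\frac{\eta d_e}4,\quad a_1=\gamma_e,\quad a_2=-\frac{\lambda_e}{a_0a_4},\quad a_3=\frac1{\gamma_e},\quad a_4=\pm\beta_{\sigma'},$$

using opposite signs for two transitions that enter the same label. Note that $a_2a_4<0$.

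At $\eta=0$, these are pairwise different rational functions of the free parameters, except that the two branches of a pop share $a_0$. Choose the parameters so that their values are different too. For small $\eta$, all these addresses have absolute value in $(1/5,4)$.

With $a_{-1}=\beta_\sigma$ and $a_5=\alpha_{\sigma'}$, set $m_{a_k}=a_{k+1}+a_{k-1}^2/2$ for $0\le k\le4$, and then subtract $\eta a_0d_e'$ from $m_{a_1}$. Put $x=\xi_1-d_e/4$ and $x'=x+d_e'$. By (9),

$$\begin{aligned}
\langle a_0,a_{-1};x,\xi_2\rangle&\mapsto\langle a_1,a_0;\xi_2,-a_0x\rangle\mapsto\langle a_2,a_1;-a_0x',-a_1\xi_2\rangle\\
&\mapsto\langle a_3,a_2;-a_1\xi_2,a_0a_2x'\rangle\mapsto\langle a_4,a_3;a_0a_2x',\xi_2\rangle\\
&\mapsto\langle a_5,a_4;\xi_2,\lambda_ex'\rangle .
\end{aligned}$$

The first point encodes $(\sigma,\xi)$ and the last encodes its successor. Each first coordinate is within $O(\eta)$ of the intended address, and (3) separates the two branches of a pop. For small $\eta$, the intended address is thus nearest with a uniform gap, and all these points lie in $\mathcal R'$.

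**Starting and halting.** Add the addresses $7$, $6$, $1/8$, and $0$, with

$$m_7=\alpha_{\mathit{start}}+\eta\omega,\qquad m_6=\alpha_{\mathit{aux}}-t^B,\qquad m_{1/8}=\beta_{\mathit{halt}}^2/2,\qquad m_0=0 .$$

Then $G(X^A)$ encodes the initial configuration, and $G(X^B)$ encodes $(\mathit{aux},(0,0))$. A halting code is mapped successively to $(O(\eta),-1/128+O(\eta))$, to $(-1/128+O(\eta),0)$, and to the fixed point $\mathbf 0$. The last two steps use the address $0$. Until a halting code is reached, the first coordinate stays away from zero. ∎

### C. Undecidability Result for Two Agents

It remains to place obstacles so that agent 1 requests the next value of $G$ and agent 2 returns it unchanged.

**Theorem 3.** *Let Assumption III.1 hold. For every program, there is a computable family of admissible states of the two-agent model of Section VI-A, indexed by the input $\omega$. The data (1) are rational, the finitely many obstacles may overlap, only two radii depend on $\omega$, and the following hold.*

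1. *The conditions are weakly non-interfering, and a fixed input has margin $1/30$.*
2. *The run is uncontested, and every maximizer in (4) is unique.*
3. *If the program halts after $T$ instructions, the run stops after more than $10T$ rounds. Otherwise, both balances have a negative entry in every round.*

*Proof.* We choose rational constants in the following order: $\epsilon$ small, $t^B$ large, the map $G$ of Lemma 5, $\theta$ small, and $\kappa$ small. Apart from $m_7$, none depends on $\omega$.

**Step 1: Obstacles of agent 2.** Let $\zeta_1=(1,3)/5$ and $\zeta_2=(0,3)/5$. Agent 2 has three obstacles, with offsets

$$z_1=\zeta_2-H\zeta_1/6,\qquad z_2=(1,5)/5,\qquad z_3=(6,1)/5 .$$

By (7), the rows of $A_{21}$ are $n_k=-2z_k^\top H$, and the rows of $B_2$ are

$$b_1=\zeta_1^\top H=(6,3\epsilon)/5,\qquad b_2=(-6,-12)/5,\qquad b_3=(-36,12)/5 .$$

At $\epsilon=0$, we have $7b_1+b_2+b_3=\mathbf 0$. Hence these rows positively span the plane for small $\epsilon$.

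As $\epsilon\to0$, the direction of $H^{-1}\zeta_1$ and the direction of $z_1+z_2$ both tend to $(0,1)$. For small $\epsilon$, it follows that

$$\zeta_1^\top=-\mu_1n_1-\mu_2n_2,\qquad \mu_1,\mu_2>0,\qquad \mu_1/\mu_2\to1. \tag{10}$$

Let $\hat A$ have rows $n_1,n_2$, and let $\hat B$ have rows $b_1,b_2$. Both matrices are invertible. Define

$$W=\tfrac13H\hat B^{-1}\hat A,\qquad \nu=\det W=\tfrac{16}9\epsilon^2+O(\epsilon^3)>0,\qquad E=\begin{bmatrix}\nu\zeta_1^\top\\-\zeta_1^\top W\end{bmatrix}.$$

Since $\zeta_1^\top W=n_1/3$, (10) shows that $E$ is invertible. We use the coordinates

$$X_1(u_1)=X^A+Eu_1/\kappa,\qquad X_2(u_2)=X^B-E\hat A^{-1}\hat Bu_2/\kappa .$$

Prescribe the first two entries of $q_2$ to be $\kappa\hat AE^{-1}(X^A-X^B)$, and the third to be $9/25$. The first two entries of $\Phi_2$ are then

$$\kappa\hat AE^{-1}\big(X_1(u_1)-X_2(u_2)\big). \tag{11}$$

By (10),

$$\kappa\big(X_2(u)-X^B\big)=\big(\nu(\mu_1b_1+\mu_2b_2)u,\ b_1u/3\big).$$

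If this vector points in the direction $(0,-1)$, then $b_1u<0$ and $b_2u=-(\mu_1/\mu_2)b_1u>0$. For small $\epsilon$, also $b_3u=-(6+o(1))b_1u>0$. These strict inequalities persist in nearby directions. We can therefore fix $t^B$ so large that, for every $\kappa>0$,

$$X_2(u)\in\mathcal R'\ \Longrightarrow\ b_1u=\min_k b_ku. \tag{12}$$

**Step 2: Obstacles of agent 1.** For each $a\in\mathcal A$ and $\vartheta=\pm\theta$, give agent 1 an obstacle with offset

$$z^\top=\rho\,\zeta_1^\top(I-\vartheta\operatorname{adj}W),\qquad \rho=(1-\nu a-\vartheta\operatorname{tr}W)^{-1}>0 .$$

Since $|a|\le7$, these offsets are arbitrarily close to $\zeta_1$ for small $\epsilon$ and $\theta$. Direct multiplication gives

$$(z-\zeta_1)^\top=\rho\,(a,-\vartheta)E,\qquad z^\top W=-\rho\,(\vartheta,1)E. \tag{13}$$

Both signs of $a$ and of $\vartheta$ occur, so the rows of $B_1$ positively span the plane.

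Write $X_1(u_1)=(s,t)$ and $X_2(u_2)=(s',t')$. By (13) and $H=3W\hat A^{-1}\hat B$, we can prescribe $q=O(\kappa)$ so that (7) equals

$$6\rho\kappa\big[\,a^2/2-as+\vartheta(t+m_a)-t'-\vartheta s'\,\big]. \tag{14}$$

Only the two constants with $a=7$ depend on $\omega$.

**Step 3: Admissibility and margin.** Each prescribed $q$ determines $\phi^1$ through (8), and then the radius through $3r^2=3\|z\|^2-2z^\top\zeta_i-\phi^1$. In the limit of small parameters, the values are as follows.

| Agent | $5z$ | $25q$ | $25\phi^1$ | $75r^2$ |
|---|---|---|---|---|
| 1 (all obstacles) | $(1,3)$ | 0 | 8 | 2 |
| 2 | $(-1,3)$ | 0 | 6 | 6 |
| 2 | $(1,5)$ | 0 | 30 | 18 |
| 2 | $(6,1)$ | 9 | 99 | 6 |

Thus $r^2>0$, $\phi^1>0$, and $3h=\phi^1+2z^\top\zeta_i>0$. Since $\|f_i\|<2$, the set $\mathcal U_i^s$ contains $[-18,18]^2$. In particular, it contains $u_i=f_i+3v_i$, which gives $\phi^2>0$. The state is therefore admissible. Also $\|z\|<1.3$ and $L>3$, so a sensing range of $3/2$ for obstacle centers assigns each obstacle to its intended agent only.

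Every offset has a positive second coordinate, so weak non-interference holds in the direction $(0,-1)$. In the limit, $u_1=(1,0)/30$ and $u_2=-(1,1)/30$ give $\Phi_1=\frac2{25}\mathbf 1$ and $\Phi_2=\frac1{25}\mathbf 1$. Claim 1 follows by continuity.

**Step 4: The run.** Let $X(1)=X^A$, $X(2)=X^B$, and $X(\tau+2)=G(X(\tau))$. We show by induction that

$$X_1(u_1(\tau))=X(\tau),\qquad X_2(u_2(\tau))=X(\tau+1). \tag{15}$$

The inputs described by (15) are uniformly $O(\kappa)$. For small $\kappa$, they satisfy the input limits and the third request of agent 2.

The rows of each $B_i$ positively span the plane, so $\min_k[B_iu]_k<0$ for $u\ne\mathbf 0$. Hence $u_1(1)=u_2(1)=\mathbf 0$, which is (15) for $\tau=1$. Now assume (15) for round $\tau$.

*Agent 2.* By (14), it receives the inequalities of Lemma 3 in the variables $(t',s')$, with the pairs $(a^2/2-as,\ t+m_a)$ evaluated at $(s,t)=X(\tau)$. The uniform gap in Lemma 5 lets us apply Lemma 3 for small $\theta$. Thus $b_1u_2=3\kappa(t'-t^B)$ is uniquely maximized where $X_2(u_2)=G(X(\tau))=X(\tau+2)$. By (12), this is the unique max-min action.

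*Agent 1.* Let $u^*$ satisfy $X_1(u^*)=X(\tau+1)$, and now write this point as $(s,t)$. By (11), the first two requests are $\hat A(u_1-u^*)\ge\mathbf 0$. By (13), the entries of $B_1u^*$ are

$$6\rho\kappa\big(a(7-s)+\vartheta t\big).$$

Here $7-s\ge1$ and $t$ is bounded. For small $\theta$, a smallest entry therefore belongs to a row with $a<0$. That row is a positive multiple of $\zeta_1^\top+O(\theta)$, so by (10) it is a combination of $n_1,n_2$ with strictly negative coefficients. Subject to the requests, it is uniquely maximized at $u^*$. Since it attains the minimum at $u^*$, this point is the unique max-min action.

This proves (15) and claim 2.

**Step 5: Stopping.** If $\delta_i(1)=q_i\ge\mathbf 0$, the other agent could keep the action $\mathbf 0$ in round 2, and would do so. This contradicts (15), since $X(1)\ne X(2)$ and $X(2)\ne X(3)$.

For $\tau\ge2$, positive spanning shows that $\delta_i(\tau)=B_i(u_i(\tau)-u_i(\tau-1))$ is nonnegative only if $u_i(\tau)=u_i(\tau-1)$. By (15), the orbits of $X^A$ and $X^B$ then share a point. The first orbit consequently reaches $\mathbf 0$, and the program halts by Lemma 5.

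Conversely, if the program halts, both orbits reach $\mathbf 0$ and the run stops. In the stopping round, $X(\tau-1)=X(\tau)=X(\tau+1)$ is a fixed point on the orbit of $X^B$, and hence equals $\mathbf 0$. Since $X(2k+1)=G^k(X^A)$, Lemma 5 gives $\tau>10T$. ∎

The proof of Corollary 1 now applies without change.

**Corollary 2.** *Under Assumption III.1, there is a two-agent mass-spring formation with fixed positions, velocities, and obstacle centers for which it is undecidable, given two rational squared radii, whether the run stops. No computable round bound exists for this family, although every instance has an input with margin $1/30$.*

## VII. Conclusion

For uncontested runs of the collaborative safety algorithm, one obstacle per agent gives the sharp round bound $n+1$, while one additional obstacle rules out every computable bound. Undecidability also occurs for two agents in the mass-spring model, so the degree conjecture of [1] fails even at degree one. The difficulty comes from the negotiation rule, since finding a solution of (1) is a linear program.

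These results concern the negotiation at a single state in exact arithmetic. The numbers of leaves and obstacles are fixed, but they are proportional to the size of a universal program. Both constructions use the return of surpluses, so they do not cover a variant in which requests can only tighten. It also remains open whether termination is decidable with one obstacle per agent when adjustments occur.
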